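# The Worst-Case Complexity of Second- and Higher-Order Methods on Arbitrarily Smooth Equality-Constrained Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient methods become provably faster when derivatives that they never evaluate are bounded. We determine whether the same is true of methods that evaluate derivatives up to an order $q\ge2$. Complexity is the dimension-free worst-case number of evaluations needed to reach Euclidean residuals of at most $\epsilon$, and methods may be randomized. We consider equality-constrained problems with a feasible starting point, an objective bounded below at nearly feasible points, and approximate multipliers bounded by $\tau\in[1,1/\epsilon]$. Their complexity is $\Theta(\tau^{1/q}\epsilon^{-(q+1)/q})$ for every finite order of smoothness $p\ge q$, and an exact $\ell_2$-penalty method attains it. Without the multiplier bound, the complexity is $\Theta(\epsilon^{-(q+2)/q})$. For $q\ge3$, these results hold for real analytic data, and the lower bound $\Omega(\epsilon^{-(q+1)/q})$ holds even without constraints. Among these classes, extra smoothness helps only for unconstrained problems with $q=2$. Their complexity is $\epsilon^{-4/3}$, up to a logarithm, for every $p\ge3$.

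## 1 Introduction

We study the number of evaluations needed to solve

$$
\min_{x\in\mathbb R^n}\ f(x)\quad\text{subject to}\quad c(x)=0, \tag{1}
$$

where $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ are smooth and no convexity is assumed. A point $x$ is accepted if, for some $y\in\mathbb R^m$,

$$
\|\nabla f(x)+J(x)^Ty\|\le\epsilon\quad\text{and}\quad\|c(x)\|\le\epsilon. \tag{2}
$$

Gollier, Diouane and Orban [12] approach (1) through the exact penalty function

$$
\phi_\tau(x):=f(x)+\tau\|c(x)\|.
$$

When the penalty parameter stays bounded, their method meets the $\ell_\infty$ version of (2) in $\mathcal O(|\log\epsilon|\,\epsilon^{-2})$ iterations. They leave the unbounded case open.

Their solver evaluates second derivatives, and many practical models are far smoother than their analysis requires. For gradient methods without constraints, such surplus smoothness lowers the bound $\epsilon^{-2}$ to $\epsilon^{-5/3}$, up to a logarithm [4]. We ask what it can do for a method that already uses second or higher derivatives.

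Let $q\ge2$ be the highest order of derivative evaluated, and let the derivatives of orders $1,\dots,p$ be Lipschitz continuous. For every finite $p>q$, we obtain the following complexities under the assumptions of Section 2. These include a feasible starting point and a lower bound on $f$ at nearly feasible points.

| Problem class | $q=2$ | $q\ge3$ (also for analytic data) |
|---|---|---|
| No constraints | $\epsilon^{-4/3}$, up to a logarithm | $\Theta(\epsilon^{-(q+1)/q})$ |
| Multiplier bound $\tau\in[1,1/\epsilon]$ | $\Theta(\tau^{1/2}\epsilon^{-3/2})$ | $\Theta(\tau^{1/q}\epsilon^{-(q+1)/q})$ |
| No multiplier bound | $\Theta(\epsilon^{-2})$ | $\Theta(\epsilon^{-(q+2)/q})$ |

The lower bounds are our main contribution. They apply to all randomized methods and have three consequences.

1. From order three on, no amount of smoothness improves the classical exponent, even without constraints.
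2. Without constraints, second-order methods gain from one extra derivative and gain nothing from further ones.
3. With equality constraints, even this gain is lost, although the multipliers are bounded. A problem with a bounded multiplier can therefore be strictly harder than an unconstrained one.

The upper bounds are included to show that the lower bounds are sharp.

The known lower bounds [5] shrink a fixed function with flat regions to the length scale $\rho=\epsilon^{1/q}$. The resulting derivative of order $q+2$ has size $1/\rho$. If that derivative must stay bounded, the function has to resemble a polynomial of degree $q+1$ at scale $\rho$. Polynomials have no flat regions in which to hide information, and those of odd degree are unbounded below. We use a chain of odd degree and confine it with auxiliary variables tied by quadratic equality constraints. For $q\ge3$, these constraints can be replaced by a smooth penalty. A small Gaussian polynomial then takes over the role of the flat regions.

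Section 2 defines the problem classes. Sections 3 and 4 describe and analyze the algorithms. Section 5 constructs the worst-case instances, and Section 6 proves the lower bounds.

### Related Work

Birgin et al. [2] obtain the bound $\mathcal O(\epsilon^{-(q+1)/q})$ without constraints. Carmon, Duchi, Hinder and Sidford [5] show that it is optimal when $p=q$. In [6], they treat deterministic methods with $q=1<p$. Zhang et al. [18] give matching lower bounds for randomized methods with $q=1$ and $p=2$.

The closest recent work is [19], on problems whose constraints are accessed through a proximal oracle. It establishes the exponent $(q+1)/q$ for objective evaluations. It leaves open the case $p>q\ge2$, as well as lower bounds for randomized methods. For $q\ge3$, Theorem 10 provides such a lower bound without using any constraint.

Upper bounds for (1) have been derived for exact penalty methods [7, 12], for high-order two-phase methods [1], and, under a constraint qualification, for sequential cubic programming [9]. The monograph [8] covers high-order regularization of composite functions such as $\phi_\tau$.

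Several of our tools have earlier sources. Chains with hidden directions, composed with a map onto a ball, come from [5]. The likelihood-ratio recursion in Lemma 8 adapts an argument of Simchowitz, El Alaoui and Recht [15] for spiked matrices. Lemma 4 is a restricted isometry property [3]. Subtracting a multiplier function times the constraints, as in Section 5.4, goes back to Fletcher [11]. Proposition 2 is a nonconvex counterpart of Nesterov's use of third-order smoothness in second-order methods [14]. Like [4], it turns a failure to converge into a descent step.

### Notation

Vector norms are Euclidean, and multilinear maps carry the induced operator norm. We write $\|\cdot\|_F$ for the Euclidean norm of a tensor, $D^k$ for the $k$th derivative, and $J$ for the Jacobian of $c$. The symbol $C$ and the constants in $\mathcal O$, $\Omega$ and $\Theta$ depend only on $p$ and $q$. The tolerance $\epsilon$ is assumed to be below a positive constant of the same kind.

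## 2 Background

Let $2\le q\le p\le\infty$, with $q$ finite. A map $F$ is *$p$-smooth* if it is $\mathcal C^{p+1}$ and $\|D^kF(x)\|\le k!$ for all $x$ and all integers $2\le k\le p+1$. For finite $p$, other positive bounds reduce to these by rescaling. An $\infty$-smooth map is real analytic.

**Problem Assumption 1.** The maps $f$ and $c$ are $p$-smooth.

**Problem Assumption 2.** We have $c(0)=0$, and $f(x)\ge f(0)-1$ whenever $\|c(x)\|\le\epsilon$.

**Problem Assumption 3.** For a given $\tau\ge1$, whenever $\|c(x)\|\le\epsilon$ and $\|y\|\ge\tau$,

$$
\|\nabla f(x)+J(x)^Ty\|\ge\epsilon\|y\|/\tau .
$$

Assumption 3 bounds the approximate multipliers at nearly feasible points. It replaces the bounded penalty hypothesis of [12], which concerns the iterates, with a condition on the problem. If $\|\nabla f\|\le G$ and $JJ^T\succeq\sigma^2I$ at those points, it holds with $\tau=\max(1,(G+\epsilon)/\sigma)$.

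A *method of order $q$* chooses query points one at a time. At each point it receives all derivatives of $f$ and $c$ of orders $0,\dots,q$. Each query is a measurable function of a random seed and the earlier answers.

The *complexity* of a class is the least $k$ for which some method queries a point satisfying (2) within $k$ queries, with probability at least $1/2$, on every problem of the class in every dimension.

We use three standard facts.

* **(F1)** The norm of a real symmetric multilinear map on a Euclidean space is attained with equal arguments (Banach's theorem; see [10]).
* **(F2)** If $u$ is uniform on the unit sphere of $\mathbb R^N$ and $F$ is $L$-Lipschitz there, then $\mathbb P(|F(u)-\mathbb EF|>\eta)\le2\exp(-\gamma_0N\eta^2/L^2)$ for an absolute constant $\gamma_0>0$ [17, Section 5.1].
* **(F3)** A tensor of order $q+1$ on $\mathbb R^n$ with independent standard Gaussian entries has operator norm at most $C\sqrt n$ with probability at least $7/8$ [16].

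## 3 Algorithm Description

The following method regularizes a Taylor model of $\phi_\tau$, as in [8]. It also caps the infeasibility, as funnel methods do [13]. We count evaluations only and make no claim about the cost of the subproblem.

**Algorithm 1 (Exact penalty method of order $q$).** Given $\tau\ge1$, set $x=0$ and repeat the following steps.

1. Form the Taylor polynomials $\tilde f(s)$ and $\tilde c(s)$ of degree $q$ at $x$.
2. Compute a global solution $s$ of
$$
\min_s\ \tilde f(s)+\tau\|\tilde c(s)\|+3\tau\|s\|^{q+1}\quad\text{subject to}\quad\|\tilde c(s)\|+\|s\|^{q+1}\le\epsilon. \tag{3}
$$
3. Replace $x$ by $x+s$. If $5(q+1)\tau\|s\|^q<\epsilon$, query $x$ and stop.

## 4 Convergence Analysis

### 4.1 Convergence of the Penalty Method

**Theorem 1.** Under Assumptions 1–3, Algorithm 1 reaches (2) in $\mathcal O(\tau^{1/q}\epsilon^{-(q+1)/q})$ queries. Under Assumptions 1 and 2 alone, it reaches (2) in $\mathcal O(\epsilon^{-(q+2)/q})$ queries when run with $\tau=2/\epsilon$.

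*Proof.* The Taylor errors in $f$ and $c$ are at most $\|s\|^{q+1}$. The errors in their first derivatives are at most $(q+1)\|s\|^q$.

If $\|c(x)\|\le\epsilon$, then $s=0$ is feasible in (3), and a solution exists by coercivity. It satisfies

$$
\|c(x+s)\|\le\epsilon,\qquad \phi_\tau(x+s)\le\phi_\tau(x)-\tau\|s\|^{q+1}.
$$

By Assumption 2, the total decrease is at most $1$. Together with the stopping test, this gives both bounds on the number of queries.

Consider the last step, for which $\|s\|^{q+1}<\epsilon/15$. If the constraint in (3) is active, then $\tilde c(s)\neq0$. The Fritz John conditions for (3) therefore give $\lambda_0,\lambda\ge0$, not both zero, and a subgradient $\zeta$ of the norm at $\tilde c(s)$, such that $y:=(\tau\lambda_0+\lambda)\zeta$ satisfies

$$
\|\lambda_0\nabla\tilde f(s)+D\tilde c(s)^Ty\|\le(q+1)(3\tau\lambda_0+\lambda)\|s\|^q .
$$

Adding the Taylor errors, we obtain at the final point

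$$
\|\lambda_0\nabla f+J^Ty\|\le5(q+1)(\tau\lambda_0+\lambda)\|s\|^q<(\tau\lambda_0+\lambda)\epsilon/\tau. \tag{4}
$$

If the constraint is inactive, we may take $\lambda=0$ and $\lambda_0=1$, and (2) follows.

If it is active, then $\|y\|=\tau\lambda_0+\lambda$. By homogeneity, and by continuity when $\lambda_0=0$, Assumption 3 gives $\|\lambda_0\nabla f+J^Ty\|\ge\epsilon\|y\|/\tau$. This contradicts (4).

Finally, let $\tau=2/\epsilon$ and drop Assumption 3. The inequality $\phi_\tau(x+s)\le f(0)$ and Assumption 2 give $\|c(x+s)\|\le\epsilon/2$. Hence $\|\tilde c(s)\|+\|s\|^{q+1}<\epsilon$, and the constraint is inactive. ∎

### 4.2 Second-Order Methods without Constraints

**Proposition 2.** Let $f$ be $3$-smooth with $f\ge f(0)-1$. A deterministic method of order two finds $x$ with $\|\nabla f(x)\|\le\epsilon$ in $\mathcal O(\epsilon^{-4/3}|\log\epsilon|)$ queries.

*Proof.* Set $r=\epsilon^{1/3}$. It suffices to show that, from any $x$, $\mathcal O(|\log\epsilon|)$ queries either produce the required point or decrease $f$ by $\Omega(r^4)$.

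Let $H=\nabla^2f(x)$. If $v^THv\le-4r^2$ for a unit vector $v$, then one of the points $x\pm rv$ decreases $f$ by at least $r^4$. Otherwise $M:=H+5r^2I$ satisfies $r^2I\preceq M\preceq7I$. Put $s=r^2M^{-1/2}z$, so that $\|s\|\le r\|z\|$, and define

$$
F(z):=r^{-4}\left(f(x+s)-f(x)+\tfrac52r^2\|s\|^2\right).
$$

Then $F(0)=0$, $\nabla^2F(0)=I$ and $\|D^4F\|\le24$. A point where $F$ is below a fixed negative constant gives the required decrease.

Let $g=\nabla F(0)$, $\mathcal T=D^3F(0)$ and $o(z)=g^Tz+\mathcal T[z]^3/6$. For $\|z\|\le1$, Taylor's theorem gives $\min_\pm F(\pm z)\le\frac32\|z\|^2-|o(z)|$. Moreover, $8o(z/2)-o(z)=3g^Tz$ and $o(z)-2o(z/2)=\mathcal T[z]^3/8$. Therefore

$$
\min\{F(\pm z),F(\pm z/2)\}\le\tfrac32\|z\|^2-\max\left(\tfrac13|g^Tz|,\ \tfrac1{24}|\mathcal T[z]^3|\right). \tag{5}
$$

Let $\gamma=10^{-4}$. If $\|g\|\ge\gamma$, then (5) with $z=\gamma g/(9\|g\|)$ gives a value of at most $-\gamma^2/54$.

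Otherwise, iterate $z_{j+1}=z_j-\nabla F(z_j)$ from $z_0=0$ for as long as each step at least halves $\|\nabla F\|$. All points generated have norm at most $2\gamma$. After $\lceil\log_2(1/r)\rceil$ successful steps,

$$
\|\nabla f(x+s)\|=\|r^2M^{1/2}\nabla F(z)-5r^2s\|\le(\sqrt7+10)\gamma r^3\le\epsilon .
$$

Suppose instead that a step $e=z_{j+1}-z_j$, with midpoint $\bar z$, fails to halve the gradient. Integrating the Hessian along the step gives

$$
\|\nabla F(z_{j+1})-\mathcal T[\bar z,e]\|\le48\gamma^2\|e\|,
$$

while $\|\nabla F(z_{j+1})\|>\|e\|/2$. Let $v_1,v_2,v_3$ be the unit vectors along $\bar z$, $e$ and $\nabla F(z_{j+1})$. Then $\mathcal T[v_1,v_2,v_3]\ge0.4/(2\gamma)=2000$. By the identity

$$
24\,\mathcal T[v_1,v_2,v_3]=\sum_{\sigma_2,\sigma_3=\pm1}\sigma_2\sigma_3\,\mathcal T[v_1+\sigma_2v_2+\sigma_3v_3]^3,
$$

one of the four points $z=(v_1\pm v_2\pm v_3)/3$ has $|\mathcal T[z]^3|\ge400$. By (5), sixteen queries find a value of $F$ below $-1$. ∎

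## 5 Worst-Case Instances

From now on, $d:=2\lceil q/2\rceil$ and $K:=4^{2d}$. The instances depend on a scale $\rho\in(0,1]$, a length $T\ge2$, and unit vectors $u_1,\dots,u_T\in\mathbb R^N$. No constant depends on these data.

### 5.1 A Polynomial Chain

For $a_1,\dots,a_T\in\mathbb R^N$, write $t_i:=u_i^Ta_i$. Define

$$
g(t,t'):=\begin{cases}(t+t')^{q+1},&q\text{ even},\\ (t+t')^q(t^2+t'^2),&q\text{ odd},\end{cases}
\qquad
\pi_i:=\frac{\partial}{\partial t_i}\Big(t_1+\sum_{j=2}^Tg(t_{j-1},t_j)\Big).
$$

Both partial derivatives of $g$ are at least $(t+t')^d\ge0$. For odd $q$, this follows from

$$
\partial_{t'}g=(t+t')^{q-1}\left(q(t^2+t'^2)+2tt'+2t'^2\right).
$$

Thus $\pi_1\ge1$, and $\pi_i\ge(t_{i-1}+t_i)^d$ for $i\ge2$.

**Lemma 3.** If

$$
\big\|\,2\|a_i\|^{2d-2}a_i-K\pi_iu_i\,\big\|\le1\qquad\text{for all } i, \tag{6}
$$

then $t_i\ge2$ for all $i$.

*Proof.* Taking the inner product with $u_i$ gives $2\|a_i\|^{2d-2}t_i\ge-1$, so $t_i\ge-1$. Hence $\pi_i\ge1$ if $i=1$ or $t_{i-1}\ge2$.

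In that case, the vector $v=2\|a_i\|^{2d-2}a_i$ satisfies $u_i^Tv\ge K\pi_i-1\ge\frac12\|v\|$ and $\|v\|\ge K/2$. It follows that $\|a_i\|\ge4$ and $t_i\ge\frac12\|a_i\|\ge2$. Induction completes the proof. ∎

### 5.2 A Change of Variables

To bound derivatives globally, we evaluate polynomials on a product of unit balls. For a vector $w=(w_1,\dots,w_T)$ of blocks, set

$$
\nu_i:=\sqrt{1+\|w_i\|^2},\qquad\hat w_i:=w_i/\nu_i,\qquad s_i:=\|\hat w_i\|^2=1-\nu_i^{-2},\qquad B(s):=\frac{s^q}{1-s}.
$$

Direct computation gives

$$
\|(D\hat w_i)^{-1}\|=\nu_i^3,\qquad B'(s_i)\ge s_i^q\nu_i^4,\qquad \nu_i^3\le3\ \text{ and }\ B'(s_i)\le Cs_i^{q-1}\ \text{ if }s_i\le\tfrac12. \tag{7}
$$

Also, $B(s_i)-\nu_i^2$ is a polynomial in $\nu_i^{-2}$.

A complex perturbation of $w_i$ of norm at most $1/4$ changes $1+w_i^Tw_i$ by at most half its value. So $\hat w_i$ and $\nu_i^{-2}$ extend holomorphically to that ball, with norm at most $2$. If a function extends to these balls with modulus at most $M$, Cauchy's estimate and (F1) bound its $k$th derivative by $M4^kk!$.

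Now consider a sum of such functions in which each block occurs in at most $j$ terms. Since $\sum_I\|e_I\|^k\le j\|e\|^k$ for $k\ge2$, where $I$ ranges over the sets of blocks in the terms, the sum satisfies

$$
\|D^k\|\le jM4^kk!\qquad(k\ge2). \tag{8}
$$

### 5.3 Orders Three and Higher

We need a substitute for $a\otimes a$ whose dimension is linear in $N$. This keeps the random perturbation of Section 6 small.

**Lemma 4.** For each $\delta\in(0,\frac12]$ there is an integer $\ell$ with the following property. For every $N$, some bilinear map $A:\mathbb R^N\times\mathbb R^N\to\mathbb R^{\ell N}$ satisfies

$$
\big|A(v_1,v_2)^TA(v_3,v_4)-(v_1^Tv_3)(v_2^Tv_4)\big|\le\delta\quad\text{for all unit }v_1,\dots,v_4, \tag{9}
$$

and $\|\mathbb EA(u,u)\|\le2/\sqrt N$ for $u$ uniform on the unit sphere.

*Proof.* Let $A(v,v')=G(v\otimes v')$, where $G$ has independent centered Gaussian entries of variance $1/(\ell N)$. For fixed unit vectors, polarization and the $\chi^2$ tail bound show that the error in (9) exceeds $\delta/2$ with probability at most $4e^{-\gamma_1\delta^2\ell N}$, for an absolute constant $\gamma_1>0$.

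The sphere has a $\frac18$-net of at most $17^N$ points, and the norm of a $4$-linear form is at most twice its maximum modulus on that net. For large $\ell$, a union bound gives (9) with probability above $1/2$.

The second moment of $\|G\,\mathbb E(u\otimes u)\|$ is $1/N$. By Markov's inequality, the second property holds with probability at least $3/4$. ∎

Let $q\ge3$, and let $z_i=(a_i,b_i)\in\mathbb R^N\times\mathbb R^{\ell N}$. Set $r_i:=t_i$ for even $q$, and $r_i:=A(u_i,u_i)^Tb_i$ for odd $q$. For a constant $\Lambda\ge1$, define

$$
E_i:=\tfrac12\Lambda\rho^{3-q}\|b_i-A(a_i,a_i)\|^2+\tfrac1d\|b_i\|^d,\qquad P_i:=(t_{i-1}+t_i)^q(r_{i-1}+r_i),
$$

$$
\Phi(z):=\sum_{i=1}^TE_i-Kt_1-K\sum_{i=2}^TP_i .
$$

The first term of $E_i$ penalizes the constraint $b_i=A(a_i,a_i)$. Where these constraints hold, $E_i$ grows like $\|a_i\|^{2d}$ and $P_i$ approximates $g(t_{i-1},t_i)$. Yet $\Phi$ has degree only $q+1$.

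Our function is

$$
h_0(w):=\rho^{q+1}\Phi(z)+\sum_iB(s_i),\qquad z:=\hat w/\rho. \tag{10}
$$

In particular, $\|z_i\|<1/\rho$. Let $\partial_i$ denote the derivative with respect to block $z_i$ in the direction $(a_i,2b_i)$.

**Lemma 5.** There are $E_*,\Lambda_*\ge1$, depending only on $q$, such that the following statements hold for $\Lambda\ge\Lambda_*$ and $E\ge E_*$.

1. If $E_i\le E$, then $K\|z_i\|\le E/8$.
2. If $E_{i-1},E_i\le E$, then $K|P_i|$, $K|\partial_{i-1}P_i|$ and $K|\partial_iP_i|$ are at most $E/8$.

*Proof.* If $E_i\le E$, then $\|b_i\|\le(dE)^{1/d}$. By (9),

$$
\tfrac12\|a_i\|^2\le\|A(a_i,a_i)\|\le(dE)^{1/d}+\left(2E\rho^{q-3}/\Lambda\right)^{1/2}.
$$

Hence either $\|a_i\|^2\le4(dE)^{1/d}$ or $\|a_i\|^4\le32E\rho^{q-3}/\Lambda$. Using $\|a_i\|\le1/\rho$ in the second case, we obtain

$$
\|a_i\|^{q+1}\le\theta E,\qquad\theta:=\max\left(CE_*^{(q+1)/(2d)-1},\ 32/\Lambda_*\right).
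$$

Since $q+1<2d$, the number $\theta$ tends to zero as $E_*$ and $\Lambda_*$ grow. The first statement follows because then $\|z_i\|\le CE^{1/4}$.

For even $q$, the quantities in the second statement are at most $C\theta E$. For odd $q$, we have $d=q+1$ and $|r_j|\le2\|b_j\|$, so they are at most $C\theta^{q/(q+1)}E$. ∎

**Lemma 6.** Let $q\ge3$. There are $\delta$, $\Lambda$ and $\rho_0>0$, depending only on $q$, such that for $\rho\le\rho_0$:

1. $h_0(0)=0$, and $\|D^kh_0\|\le C^kk!$ for all $k\ge2$;
2. $h_0\ge-CT\rho^{q+1}$;
3. if $\|\nabla h_0(w)\|\le\delta\rho^q$, then $t_T\ge2$.

*Proof.* Write $\hat w_i=(\hat a_i,\hat b_i)$. Then

$$
\rho^{q+1}E_i=\tfrac12\Lambda\|\rho\hat b_i-A(\hat a_i,\hat a_i)\|^2+\tfrac1d\rho^{q+1-d}\|\hat b_i\|^d .
$$

Moreover, $\rho^{q+1}P_i(z)=P_i(\hat w)$ and $\rho^{q+1}t_1=\rho^qu_1^T\hat a_1$. These expressions are polynomials in $\hat w$, because $d$ is even, and they contain no negative power of $\rho$. Applying (8) to $h_0-\sum_i\nu_i^2$ proves statement 1.

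Lemma 5 gives $K|t_1|\le(E_*+E_1)/8$ and $K|P_i|\le(E_*+E_{i-1}+E_i)/8$. Summing these bounds yields $\Phi\ge-TE_*$, which proves statement 2.

For statement 3, regard $\Psi:=\rho^{-q-1}h_0$ as a function of $z$. By (7),

$$
\|\nabla_{z_i}\Psi\|\le\delta\nu_i^3. \tag{11}
$$

*We first show that the blocks are bounded.* Suppose that $E:=\max_jE_j=E_i\ge E_*$. By weighted homogeneity, $\partial_iE_i\ge4E$. At most two of the terms $t_1,P_2,\dots,P_T$ involve block $i$, and $\partial_is_i\ge2s_i$. Lemma 5, (7) and (11) then give

$$
\tfrac{15}4E+2\rho^{-q-1}s_i^{q+1}\nu_i^4\le\partial_i\Psi\le2\delta\nu_i^3\|z_i\|.
$$

Take $\delta\le2^{-q-1}$. If $s_i\le\frac12$, the right-hand side is at most $E$. If $s_i>\frac12$, it is at most $2\delta\nu_i^3/\rho$, which does not exceed the second term on the left. Both cases are impossible. Thus, for all $i$,

$$
E_i\le E_*,\qquad\|z_i\|\le E_*,\qquad\|b_i-A(a_i,a_i)\|\le(2E_*/\Lambda)^{1/2}. \tag{12}
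$$

*We now recover (6).* For small $\rho_0$, (12) gives $s_i\le\frac12$. Write $\approx$ for equality up to $C(\delta+\Lambda^{-1/2}+\rho)$, where $C$ does not depend on $\delta$ or $\Lambda$.

Given a unit vector $v\in\mathbb R^N$, differentiate in block $i$ along $(v,\dot b)$, where $\dot b:=A(v,a_i)+A(a_i,v)$. The penalty term of $E_i$ has derivative exactly zero in this direction. By (9) and (12), the other term has derivative

$$
\|b_i\|^{d-2}b_i^T\dot b\approx2\|a_i\|^{2d-2}a_i^Tv .
$$

For odd $q$, the same estimates give $r_j\approx t_j^2$ and $A(u_i,u_i)^T\dot b\approx2t_iu_i^Tv$. For either parity, the derivative of $t_1+\sum_jP_j$ is therefore $\approx\pi_iu_i^Tv$. By (7), the derivative of $\rho^{-q-1}B(s_i)$ is $\mathcal O(\rho^{q-1})$.

By (11), the derivative of $\Psi$ is $\approx0$. Since $v$ is arbitrary, the left-hand side of (6) is at most $C(\delta+\Lambda^{-1/2}+\rho)$. Choose $\delta$, $\Lambda\ge\Lambda_*$ and $\rho_0$ to make this at most $1$, and apply Lemma 3. ∎

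### 5.4 Order Two

For $q=2$, a smooth penalty is too weak to confine the chain, as Proposition 2 shows. We therefore keep explicit constraints.

Let $V:=18K$. Fix an even $\mathcal C^\infty$ function $\omega$ with $0\le\omega''\le1$, such that $\omega(v)=v^2/2$ for $|v|\le V$ and $\omega''(v)=0$ for $|v|\ge V+1$.

The variables are now $w_i\in\mathbb R^N$ and $v_i\in\mathbb R$. Set $z_i=a_i:=\hat w_i/\rho$, $r_i:=t_i$ and $P_i:=(t_{i-1}+t_i)^3$. Define

$$
\bar c_i:=\rho v_i-s_i,\qquad
h_0:=\sum_{i=1}^T\Big(\rho\,\omega(v_i)-\omega'(v_i)\bar c_i+B(s_i)\Big)-K\rho^3\Big(t_1+\sum_{i=2}^TP_i\Big). \tag{13}
$$

Let $\bar J$ be the Jacobian of $\bar c$. The term $-\omega'(v_i)\bar c_i$ makes the multipliers vanish at feasible stationary points, because

$$
\frac{\partial}{\partial v_i}\left(y_0h_0+\bar y^T\bar c\right)=\rho\bar y_i-y_0\,\omega''(v_i)\bar c_i. \tag{14}
$$

**Lemma 7.** Let $q=2$ and $p<\infty$. There are constants $\delta,\rho_0>0$ such that for $\rho\le\rho_0$:

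1. the map $(h_0,\bar c)$ vanishes at $0$, and its $k$th derivative has norm at most $C^kk!$ for $2\le k\le p+1$;
2. $h_0\ge-CT\rho^3-\|\bar c\|^2/\rho$;
3. if $\|\bar c\|\le\rho$ and $\|\nabla h_0+\bar J^T\bar y\|\le\delta\rho^2$ for some $\bar y$, then $t_T\ge2$.

*Proof.* We have

$$
\rho\,\omega(v_i)-\omega'(v_i)\bar c_i=\rho\left(\omega(v_i)-v_i\omega'(v_i)\right)+\omega'(v_i)s_i .
$$

The functions $\omega-v\omega'$ and $\omega'$ are bounded, and so is each of their derivatives. Statement 1 follows from Leibniz's rule and the summation used for (8).

Let $\zeta_i:=v_i-\bar c_i/\rho=\rho\|a_i\|^2$. Since $\omega''\le1$,

$$
\rho\,\omega(v_i)-\omega'(v_i)\bar c_i\ge\rho\,\omega(\zeta_i)-\bar c_i^2/(2\rho).
$$

From $\omega(\zeta_i)\ge\frac12\zeta_i\min(\zeta_i,V)$ and $\|a_i\|\le1/\rho$, we obtain

$$
\rho\,\omega(\zeta_i)\ge\tfrac12\rho^3\|a_i\|^3\min(\|a_i\|,V).
$$

Also, $|t_1+\sum_iP_i|\le1+9\sum_i\|a_i\|^3$. As $V=18K$, each block contributes at least $-9KV^3\rho^3-\bar c_i^2/(2\rho)$. Statement 2 follows.

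For statement 3, take $\delta\le\frac12$ and set $\mu_i:=(\omega'(v_i)-\bar y_i)/\rho$. The derivative with respect to $w_i$, together with (7), gives

$$
\big\|\,2\left(\mu_i+B'(s_i)/\rho\right)a_i-K\pi_iu_i\,\big\|\le\delta\nu_i^3. \tag{15}
$$

By (14), $|\bar y_i-\omega''(v_i)\bar c_i/\rho|\le\delta\rho$. Note that $v_i\ge-1$. There are two cases.

* If $v_i\le V$, then $|\mu_i-\|a_i\|^2|\le\delta$.
* If $v_i>V$, then $\mu_i\ge(V-2)/\rho$.

In both cases, $\|a_i\|\ge V$ implies $\mu_i\ge(V-2)\|a_i\|$.

Suppose that $M:=\max_j\|a_j\|=\|a_i\|\ge V$. Then $\pi_i\le25M^2$, so the left-hand side of (15) is at least

$$
(2V-4-25K)M^2+2s_i^2\nu_i^4\ge3+2s_i^2\nu_i^4.
$$

This exceeds $\delta\nu_i^3$, whether or not $s_i\le\frac12$. Hence $\|a_i\|<V$ for all $i$.

For small $\rho_0$, it follows that $v_i\le\rho V^2+1\le V$, that $s_i\le\frac12$, and that $B'(s_i)/\rho=\mathcal O(\rho)$. By (15), the left-hand side of (6) is $\mathcal O(\delta+\rho)$. Lemma 3 applies once $\delta$ and $\rho_0$ are small. ∎

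## 6 Lower Bounds

### 6.1 Hiding the Chain

Fix $u_1$, and draw $u_2,\dots,u_T$ independently and uniformly from the unit sphere. Let $n'\le CTN$ be the dimension of $z$. Define $e_i,e_i'\in\mathbb R^{n'}$ by $t_i=e_i^Tz$ and $r_i=e_i'^Tz$. These vectors depend only on $u_i$ and have norm at most $2$.

By (F2) and Lemma 4, there is an absolute constant $\gamma>0$ such that, for $i\ge2$, every unit vector $v$, and every $\eta\ge4/\sqrt N$,

$$
\mathbb P\left(\max(|e_i^Tv|,|e_i'^Tv|)>\eta\right)\le4e^{-\gamma N\eta^2}. \tag{16}
$$

In both (10) and (13), the random vectors enter only through the term $-K\langle\mathcal S,\hat w^{\otimes(q+1)}\rangle$, where

$$
\mathcal S:=\sum_{i=2}^T\mathcal S_i,\qquad\mathcal S_i:=(e_{i-1}+e_i)^{\otimes q}\otimes(e_{i-1}'+e_i').
$$

Exact derivatives at a generic point would expose these vectors. We therefore replace $\mathcal S$ by

$$
\mathcal M:=\mathcal S+\sigma N^{-1/2}\mathcal G,
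$$

where $\sigma>0$ and $\mathcal G$ is an independent tensor with independent standard Gaussian entries.

For a subspace $\mathcal V\subset\mathbb R^{n'}$, let $\Pi_{\mathcal V}$ be the orthogonal projection onto the orthogonal complement of $(\mathcal V^\perp)^{\otimes(q+1)}$. Each derivative of order at most $q$ of $z\mapsto\langle\mathcal M,z^{\otimes(q+1)}\rangle$ retains at least one factor $z$. At points $z\in\mathcal V$, these derivatives are thus determined by $\Pi_{\mathcal V}\mathcal M$.

By the chain rule, any method of order $q$ can be simulated in the following game. In round $k$, the player chooses a unit vector $v_k$ orthogonal to $v_1,\dots,v_{k-1}$ and learns $\Pi_{\mathcal V_k}\mathcal M$, where $\mathcal V_k:=\operatorname{span}(v_1,\dots,v_k)$. To simulate the method, choose $v_k$ so that $\mathcal V_k$ contains the vector $\hat w$ of the $k$th query.

**Lemma 8.** Fix $T$, $\sigma>0$ and $\eta>0$. For all sufficiently large $N$ and every strategy, with probability at least $7/8$, the projection of $e_T$ onto $\mathcal V_{T-1}$ has norm at most $\eta$.

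*Proof.* By conditioning on the seed, we may assume that the strategy is deterministic. Set $L:=(q+1)4^{q+1}T$, and choose $R\ge2$ with $\gamma R^2\ge4L^2/\sigma^2$. Define

$$
\eta_k:=\tfrac12\eta R^{\,k-T+1},\qquad 1\le k\le T-1.
$$

These numbers do not depend on $N$, and $\sum_{l\le k}\eta_l^2\le2\eta_k^2$.

Let $\mathcal A_k$ be the event that $|e_j^Tv_k|\le\eta_k$ and $|e_j'^Tv_k|\le\eta_k$ for all $j>k$. Let $\mathcal B_k:=\mathcal A_1\cap\dots\cap\mathcal A_k$, with $\mathcal B_0$ the sure event. It suffices to prove that $\mathbb P(\mathcal B_{T-1})\ge7/8$.

The new information in round $k$ is $Y_k:=\Delta_k\mathcal M$, where $\Delta_k:=\Pi_{\mathcal V_k}-\Pi_{\mathcal V_{k-1}}$. The projection $\Delta_k$ is determined by the past, and its range is orthogonal to the earlier ranges. Given $u=(u_1,\dots,u_T)$ and the past, $Y_k$ is therefore Gaussian with mean $\Delta_k\mathcal S$ and covariance $(\sigma^2/N)\Delta_k$.

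Let $\mathbb Q$ be the law of the game in which this mean is replaced, in each round $k$, by $\Delta_k\sum_{i\le k+1}\mathcal S_i$. Under $\mathbb Q$, the vector $v_k$ is independent of $u_j$ for $j>k$. Hence (16) gives, for large $N$,

$$
\mathbb Q(\mathcal A_k^c)\le4Te^{-\gamma N\eta_k^2}. \tag{17}
$$

On $\mathcal B_k$, each factor of $\mathcal S_i$ with $i\ge k+2$ has norm at most $4$, and its projection onto $\mathcal V_k$ has norm at most $4\eta_k$. Projecting the factors onto $\mathcal V_k^\perp$ one at a time shows that

$$
\|\Pi_{\mathcal V_k}\mathcal S_i\|_F\le(q+1)4^{q+1}\eta_k.
$$

On $\mathcal B_k$, the two means in round $k$ thus differ by at most $L\eta_k$.

Let $Z_k$ be the density of $\mathbb P$ with respect to $\mathbb Q$ for the variables $(u,Y_1,\dots,Y_k)$. For isotropic Gaussians of variance $\sigma^2/N$ whose means differ by $\mu$, the likelihood ratio has second moment $\exp(N\|\mu\|_F^2/\sigma^2)$. The event $\mathcal B_k$ is determined by $(u,Y_1,\dots,Y_{k-1})$. Conditioning on these variables and iterating, we obtain

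$$
\mathbb E_{\mathbb Q}\left[Z_k^2\mathbf 1_{\mathcal B_k}\right]\le e^{NL^2\eta_k^2/\sigma^2}\,\mathbb E_{\mathbb Q}\left[Z_{k-1}^2\mathbf 1_{\mathcal B_{k-1}}\right]\le e^{2NL^2\eta_k^2/\sigma^2}\le e^{\gamma N\eta_{k+1}^2/2}
$$

for $1\le k\le T-2$. The final bound also holds for $k=0$, where $Z_0=1$. The Cauchy–Schwarz inequality and (17) now give

$$
\mathbb P(\mathcal B_k\cap\mathcal A_{k+1}^c)^2\le\mathbb E_{\mathbb Q}\left[Z_k^2\mathbf 1_{\mathcal B_k}\right]\mathbb Q(\mathcal A_{k+1}^c)\le4Te^{-\gamma N\eta_1^2/2}.
$$

Summing over $k=0,\dots,T-2$ shows that $\mathbb P(\mathcal B_{T-1}^c)\le2T^{3/2}e^{-\gamma N\eta_1^2/4}$. This is at most $1/8$ for large $N$, uniformly over strategies. ∎

In the next statement, $\bar c$ and $\bar y$ are absent when $q\ge3$.

**Proposition 9.** Let $2\le q\le p\le\infty$, with $p$ finite if $q=2$. There are constants $C_1,C_2\ge1$, $\kappa\in(0,1/C_1]$ and $\rho_0\in(0,1]$ with the following property. For all $\rho\le\rho_0$ and $T\ge2$, there is a random $p$-smooth map $(h,\bar c)$, vanishing at $0$, such that:

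1. $h\ge-C_2T\rho^{q+1}-\|\bar c\|^2/\rho$ everywhere;
2. $\rho\|\bar y\|\le|y_0|\,\|\bar c\|+C_1\|y_0\nabla h+\bar J^T\bar y\|$ everywhere, for all $y_0$ and $\bar y$;
3. for every method of order $q$, with probability at least $6/7$, none of the first $T-1$ queries satisfies both $\|\bar c\|\le\rho$ and $\min_{\bar y}\|\nabla h+\bar J^T\bar y\|\le\kappa\rho^q$.

*Proof.* Define

$$
W(w):=K\sigma N^{-1/2}\langle\mathcal G,\hat w^{\otimes(q+1)}\rangle,\qquad h_1:=h_0-W.
$$

Let $\mathcal E$ be the event in (F3) for $\mathcal G$. Since $n'\le CTN$, on $\mathcal E$ we have $N^{-1/2}\|\mathcal G\|\le C\sqrt T$. Thus $|W|\le C\sigma T^{(q+2)/2}$ on the complex balls of Section 5.2.

Choose $\sigma$, independently of $N$, so that this bound is at most $\delta\rho^{q+1}/8$. On $\mathcal E$, Cauchy's estimate then gives

$$
|W|\le\rho^{q+1},\qquad\|\nabla W\|\le\tfrac12\delta\rho^q,\qquad\|D^kW\|\le4^kk!.
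$$

By Lemmas 6 and 7, the $k$th derivative of $(h_1,\bar c)$ has norm at most $C_1^kk!$ for $2\le k\le p+1$, for a suitable $C_1\ge1$.

Divide all arguments by $C_1$, and call the resulting map $(h,\bar c)$. Set $\kappa:=\delta/(2C_1)$. On $\mathcal E$, this map is $p$-smooth and satisfies statement 1. Statement 2 follows from (14), since $W$ does not depend on the variables $v_i$ of (13). By Lemmas 6 and 7, a point satisfying both inequalities of statement 3 has $t_T\ge2$.

Choose $N$ from Lemma 8 with $\eta=\rho/\sqrt T$. Since $\|z\|\le\sqrt T/\rho$, with probability at least $7/8$ all of the first $T-1$ queries have $|t_T|\le1$. Finally, condition the random map on $\mathcal E$. The probability that some query satisfies both inequalities is then at most $(1/8)/(7/8)=1/7$. ∎

### 6.2 Complexity without Constraints

**Theorem 10.** Consider the $p$-smooth functions $f$ with $f\ge f(0)-1$, and the task of finding a point with $\|\nabla f\|\le\epsilon$ by a method of order $q$.

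1. For $3\le q\le p\le\infty$, the complexity is $\Theta(\epsilon^{-(q+1)/q})$.
2. For $q=2$ and $3\le p\le\infty$, the complexity is $\Omega(\epsilon^{-4/3})$ and $\mathcal O(\epsilon^{-4/3}|\log\epsilon|)$.

*Proof.* For $q\ge3$, take $f=h$ in Proposition 9, with $\kappa\rho^q=\epsilon$ and $T=\lfloor1/(C_2\rho^{q+1})\rfloor$. Every realization belongs to the class. By averaging, each method has a realization on which it succeeds within $T-1$ queries with probability at most $1/7$. Since $T=\Theta(\epsilon^{-(q+1)/q})$, this proves the first lower bound.

A method of order two is also a method of order three, which gives the second lower bound. The upper bounds are Theorem 1, with no constraints and $\tau=1$, and Proposition 2. ∎

### 6.3 Complexity with Constraints

**Theorem 11.** Let $2\le q\le p\le\infty$, with $p$ finite if $q=2$, and consider methods of order $q$.

1. For $1\le\tau\le1/\epsilon$, the problems satisfying Assumptions 1–3 have complexity $\Theta(\tau^{1/q}\epsilon^{-(q+1)/q})$.
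2. The problems satisfying Assumptions 1 and 2 have complexity $\Theta(\epsilon^{-(q+2)/q})$.

Algorithm 1 attains both bounds.

*Proof.* The upper bounds are Theorem 1. The second lower bound follows from the first with $\tau=1/\epsilon$.

For the first, let $\epsilon\le1/16$ and apply Proposition 9 with

$$
\kappa\rho^q=16\epsilon/\tau,\qquad T=\left\lfloor\frac1{C_2\tau\rho^{q+1}}\right\rfloor=\Theta\left(\tau^{1/q}\epsilon^{-(q+1)/q}\right).
$$

Since $\rho^q\ge\epsilon^2$, we have $\rho\ge\epsilon$. Add one scalar variable $\alpha$ and define

$$
f:=\alpha/8,\qquad c:=(h-\alpha/\tau,\ \bar c).
$$

Assumption 1 holds, and $c(0)=0$. At a point with $\|c\|\le\epsilon$, statement 1 of Proposition 9 gives

$$
\alpha\ge\tau(h-\epsilon)\ge-1-2\tau\epsilon\ge-3.
$$

This proves Assumption 2.

At such a point, let $y=(y_0,\bar y)$ and $R:=\|\nabla f+J^Ty\|$. The component of this residual along $\alpha$ gives

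$$
|y_0-\tau/8|\le\tau R. \tag{18}
$$

Statement 2 of Proposition 9 gives $\|\bar y\|\le|y_0|+C_1R/\rho$. Hence

$$
\|y\|\le\tau/4+(2\tau+C_1/\rho)R.
$$

Moreover,

$$
(2\tau+C_1/\rho)\,\epsilon/\tau=2\epsilon+C_1\kappa\rho^{q-1}/16\le\tfrac12.
$$

So $R<\epsilon\|y\|/\tau$ implies $\|y\|\le\tau/2$. This proves Assumption 3.

Finally, suppose that (2) holds. Then $y_0\ge\tau/16$ by (18), and

$$
\|\bar c\|\le\rho,\qquad\|\nabla h+\bar J^T\bar y/y_0\|\le16\epsilon/\tau=\kappa\rho^q.
$$

A query to $(f,c)$ is answered by one query to $(h,\bar c)$. By statement 3 of Proposition 9, any method reaches (2) within $T-1$ queries with probability at most $1/7$. Averaging over the realizations completes the proof. ∎

## 7 Conclusion

On the constrained classes of Section 2, an exact $\ell_2$-penalty method is optimal among methods of any fixed order $q\ge2$. This holds for the dependence on both the tolerance and the multiplier bound, and bounds on further derivatives do not change it. For $q=2$, $p\ge3$ and $\tau=1$, the constrained exponent is $3/2$, whereas the unconstrained exponent is $4/3$.

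The results have several limits. We use Euclidean residuals, while [12] uses the $\ell_\infty$ norm. The instances have very large dimension: the proof takes $\log N$ of order $T\log(T/\rho)$. We do not know whether polynomial dimension suffices. The constrained instances for $q=2$ are $\mathcal C^\infty$ but not analytic. Algorithm 1 needs the derivatives of each constraint and a global solution of (3), so it establishes an evaluation bound and is not a practical solver. Finally, we do not treat $q=1$, the order relevant to the quasi-Newton variant of [12].
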